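\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\List}{\mathrm{List}}

\title{Global Minimax Quadratic Programming in Polynomial Time\\ for Randomly Oriented Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax quadratic programming with coupled inequality constraints is NP-hard, even for a strongly convex--strongly concave objective. We show that it is tractable on average, with no distributional assumption on the coefficients. Take any instance in general position with $m$ constraints, reverse each inequality with probability $1/2$, and omit constraints at a random rate below $\varepsilon$. A dual pivoting algorithm then finds all local minimax points and the exact global value with probability at least $1-\delta$, in $C(\varepsilon,\delta)m^4$ expected arithmetic operations. A variant, polynomial for fixed $\varepsilon$ and $\delta$, needs no convexity or concavity. It lists all regular local minimax points, and in particular all local solutions of a nonconvex quadratic program over a polyhedron. The proofs combine a Morse inequality with Friedgut's junta theorem. They also show, with no constraints omitted, that the dual method of Ren and Zhang finds the global solution with high probability as soon as the dual Hessian is positive definite on most halves of the constraint set. For a Gaussian model this gives a sharp threshold.
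\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{align}\label{P}
\left\lbrace
\begin{aligned}
\min_{x\in\R^{n_x}}\max_{y\in\R^{n_y}}\quad & f(z)=\tfrac12z^TGz+c^Tz,\\
{\rm s.t.}\quad & s(z)=Dz+h\le0,
\end{aligned}\right.
\qquad
G=\begin{bmatrix}G_{11}&G_{12}\\G_{12}^T&G_{22}\end{bmatrix},\quad D=\begin{bmatrix}A&B\end{bmatrix}.
\end{align}
Here $z=(x,y)$, the symmetric matrix $G$ is nonsingular, and the $m$ constraints restrict the inner player.

Ren and Zhang~\cite{RZ} extended the dual active set method of Goldfarb and Idnani~\cite{GI} to Problem~\eqref{P}. Their analysis assumes that every subproblem has a local minimax point whenever the full problem has one. The checkable condition they offer for this is $DG^{-1}D^T\preceq0$, which makes the dual problem convex. Beyond that case, their results do not say when the method succeeds, whether its answer is globally optimal, or whether any method can be fast.

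In the worst case the answers are negative. Problem~\eqref{P} is NP-hard~\cite{THZ}, and its dual can be any quadratic program over the nonnegative orthant, so deciding whether its value is finite includes copositivity testing~\cite{MK}. In quadratic programming, finding a local minimizer is NP-hard~\cite{AZ} and finding a KKT point is CLS-complete~\cite{FGHS}, already with two negative eigenvalues~\cite{KPP}.

The classical distribution-free explanation for the success of pivoting is the \emph{sign-invariant model}, in which the coefficients are arbitrary and the direction of each inequality is random. In this model Adler and Megiddo~\cite{AM}, Adler, Karp and Shamir~\cite{AKS} and Todd~\cite{Todd} proved quadratic bounds on the expected number of pivots for linear programs. Todd's bound also covers linear complementarity problems. For a nonconvex problem, however, his algorithm stops at some KKT point or on a ray, and nothing follows about optimality. The average-case results on global optimality that we know for nonconvex quadratic problems concern particular random ensembles~\cite{CPZ,Chen,MR,BY}. We prove global results for arbitrary coefficients.
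\begin{enumerate}
\item Theorem~\ref{thm:main} is the main result. In the sign-invariant model with an arbitrarily small random thinning of the constraints, the problems treated in~\cite{RZ} are solved \emph{globally} with probability at least $1-\delta$ in $O(m^4)$ expected operations. The bound involves neither $n_x$, nor the number of negative eigenvalues, nor a condition number.
\item Theorem~\ref{thm:general} drops all definiteness assumptions and lists all regular local minimax points in polynomial time. With $n_x=0$ it finds the global optimum of a nonconvex quadratic program over a polyhedron, when that optimum is finite.
\item Theorem~\ref{thm:land} needs no thinning. It gives tight bounds on the probability that a solution exists, that it is unique, and that the method of~\cite{RZ} finds it.
\end{enumerate}
The constants in the first two results grow very fast as the thinning rate and $\delta$ decrease, so these are complexity results rather than practical methods. The algorithms do not certify global optimality. There is evidence that certification is hard even for Gaussian data~\cite{BKW}.

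The pivoting path we use is that of Van der Heyden~\cite{VdH}. Its length is bounded by the counting argument of~\cite{AM,AKS,Todd}, and such sign counting goes back to Wendel~\cite{Wendel}. Morse theory on cones was used for random fields in~\cite{TK}. Averaging over a density in order to apply the junta theorem is a device from extremal set theory; see~\cite{DF}. The new step links these tools: the probability that pivoting misses a local solution is controlled by one monotone set function, the inertia of the principal submatrices of the dual Hessian.

Section~\ref{s2} sets up the dual problem and the random model. Section~\ref{s3} analyzes a single pivoting path, and Section~\ref{s4} builds the global algorithm from it. Section~\ref{s5} removes the definiteness assumptions. Section~\ref{s6} gives examples, and Section~\ref{s7} lists open questions.

\section{Optimality conditions and the random model}\label{s2}
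Let $Y(x)=\{y:s(x,y)\le0\}$ and $\varphi(x)=\sup_{y\in Y(x)}f(x,y)$, with $\sup\emptyset=-\infty$. The \emph{value} of Problem~\eqref{P} is $v=\inf_x\varphi(x)$. We use the local notion of Dai and Zhang~\cite{DZ}.

\begin{definition}
A feasible point $z^*=(x^*,y^*)$ is a local minimax point if there is a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$ such that, for all small $t>0$,
\[
f(x^*,y)\le f(z^*)\le\sup\{f(x,y'):y'\in Y(x),\ \|y'-y^*\|\le\omega(t)\}
\]
whenever $\|x-x^*\|\le t$, $y\in Y(x^*)$ and $\|y-y^*\|\le t$. It is a global minimax point if also $f(z^*)=v$.
\end{definition}

Put
\[
z_0=-G^{-1}c,\qquad Q=-DG^{-1}D^T,\qquad b=s(z_0).
\]
Our algorithms take $(Q,b)$ as input, and operation counts exclude the linear algebra needed to pass between $(Q,b)$ and the original data. The Lagrangian $f(z)-\mu^Ts(z)$ is stationary at $z(\mu)=z_0+G^{-1}D^T\mu$, where it takes the value
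\[
q(\mu)=f(z_0)-b^T\mu+\tfrac12\mu^TQ\mu .
\]
The multipliers of~\cite{RZ} are $-\mu$. We write $w=\nabla q(\mu)=Q\mu-b=-s(z(\mu))$.

A \emph{KKT point} is a vector $\mu$ with $\mu\ge0$, $w\ge0$ and $\mu^Tw=0$. Let $Q_\alpha$ be the principal submatrix indexed by $\alpha\subseteq[m]$, the empty matrix being positive definite. The \emph{index} of a KKT point with support $\alpha$ is the number of negative eigenvalues of $Q_\alpha$.

\begin{assumption}\label{A}
$G_{22}\prec0$ and $G_{11}-G_{12}G_{22}^{-1}G_{12}^T\succ0$.
\end{assumption}
\begin{assumption}\label{B}
Every point of $\mathcal A=\{(\mu,w)\in\R^{2m}:w=Q\mu-b\}$ has at most $m$ zero coordinates.
\end{assumption}
\begin{assumption}\label{C}
No principal submatrix of $Q$ is both positive semidefinite and singular.
\end{assumption}

Assumption~\ref{A} is the setting of~\cite{RZ}, where $z_0$ serves as the initial solution. It places no restriction on $(Q,b)$. Indeed, given any symmetric $Q$, write $Q=\gamma I-EE^T$ with $\gamma>0$, and take $f=\frac12\|x\|^2-\frac1{2\gamma}\|y\|^2$, $D=[E\ \ I]$ and $h=b$. Results proved under Assumption~\ref{A} therefore apply to the minimization of any quadratic function over the orthant.

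The other two assumptions express general position. Assumption~\ref{B} holds for almost every $h$, since it fails only if $b$ lies in the span of $m-1$ columns of $[Q\ \ I]$. Under Assumption~\ref{A} with $n_x\ge1$, Assumption~\ref{C} holds for almost every $D$. This is because, generically, $Q_\alpha$ is nonsingular for $|\alpha|\le n_x+n_y$ and has $n_x$ negative eigenvalues for larger $\alpha$.

Assumption~\ref{B} has the following consequence:
\begin{equation}\label{dim}
\text{the subset of $\mathcal A$ on which $k\le m$ given coordinates vanish is empty or has dimension $m-k$.}
\end{equation}
In a nonempty subset of larger dimension, $m-k+1$ further coordinates could be made zero. In particular, a \emph{basic point} for $\alpha$, meaning a point of $\mathcal A$ with $w_i=0$ for $i\in\alpha$ and $\mu_i=0$ for $i\notin\alpha$, exists if and only if $Q_\alpha$ is nonsingular. Its other $m$ coordinates are nonzero. Thus every KKT point is strictly complementary and has nonsingular $Q_\alpha$.

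The equality of values in the next lemma is the duality theorem of~\cite{THZ}.

\begin{lemma}\label{lem:dual}
Under Assumptions~\ref{A} and~\ref{B}, $v=\inf_{\mu\ge0}q(\mu)$. The local minimizers of $q$ on $\R^m_+$ are the KKT points of index $0$. The map $\mu\mapsto z(\mu)$ is a bijection from these points onto the local minimax points, with $f(z(\mu))=q(\mu)$. If $v$ is finite, a global minimax point exists.
\end{lemma}
\begin{proof}
Let $\Lambda(x,\mu)=\max_y\{f(x,y)-\mu^Ts(x,y)\}$. This quadratic function is convex in $\mu$ and strongly convex in $x$, and $\min_x\Lambda(x,\mu)=q(\mu)$ is attained at the $x$-part $x(\mu)$ of $z(\mu)$. Duality for the inner problem gives $\varphi(x)=\inf_{\mu\ge0}\Lambda(x,\mu)$, whence $v=\inf_{\mu\ge 0} q$. The description of the local minimizers follows from strict complementarity and the nonsingularity of $Q_\alpha$.

Let $z^*$ be a local minimax point. By concavity, $y^*$ solves the inner problem at $x^*$, with some multiplier $\mu^*$. For $x$ near $x^*$ and $\mu\ge0$,
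\[
\Lambda(x,\mu)\ge\varphi(x)\ge f(z^*)=\Lambda(x^*,\mu^*).
\]
Taking $\mu=\mu^*$ gives $x^*=x(\mu^*)$, hence $z^*=z(\mu^*)$. Taking $x=x(\mu)$ shows that $\mu^*$ is a local minimizer of $q$.

Conversely, let $\mu^*$ be a KKT point of index $0$ with support $\alpha$, and let $z^*=z(\mu^*)$. Since $q$ is a partial minimum of $\Lambda$, we have $\nabla^2_{\mu\mu}\Lambda\succeq Q$. So $\Lambda(x,\cdot)$ has a unique minimizer $\mu(x)$ among the vectors supported on $\alpha$. It is affine in $x$, and $\mu(x^*)=\mu^*$. By strict complementarity it minimizes $\Lambda(x,\cdot)$ over $\R^m_+$ for $x$ near $x^*$. Hence the inner maximizer is continuous there, and
\[
\varphi(x)=\Lambda(x,\mu(x))\ge q(\mu(x))\ge q(\mu^*)=f(z^*).
\]
Thus $z^*$ is a local minimax point. It determines $w$, hence $\alpha$ and $\mu^*$. Finally, a quadratic function bounded below on $\R^m_+$ attains its infimum, by the Frank--Wolfe theorem.
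\end{proof}

\begin{definition}
A random orientation of Problem~\eqref{P} replaces each constraint $s_i(z)\le0$ by $\sigma_is_i(z)\le0$, with $\sigma$ uniform in $\{\pm1\}^m$. An $\varepsilon$-thinning draws $\rho$ uniformly from $[1-\varepsilon,1]$ and then keeps each constraint independently with probability $\rho$, independently of $\sigma$.
\end{definition}

The algorithms see only the resulting instance. By conditioning, results for this model apply to independent constraints $(D_i,h_i)$ drawn from any centrally symmetric distribution with a density. In that case thinning merely makes the number of constraints slightly random. Assumptions~\ref{A}--\ref{C} survive both operations.

With $\Sigma=\operatorname{diag}(\sigma)$, an orientation changes $(Q,b)$ into $(\Sigma Q\Sigma,\Sigma b)$ and maps $(\mu,w)\in\mathcal A$ to $(\Sigma\mu,\Sigma w)$. It does not change the eigenvalues of any $Q_\alpha$. Therefore, under Assumption~\ref{B},
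\begin{equation}\label{own}
\text{if $Q_\alpha$ is nonsingular, its basic point is a KKT point for exactly one orientation $\sigma(\alpha)$.}
\end{equation}
We call a uniformly random subset of $[m]$ a \emph{random half}, and set
\[
\pi_i=\PP(Q_\alpha\text{ is nonsingular with exactly $i$ negative eigenvalues}),\qquad\alpha\text{ a random half}.
\]
If $N_i$ is the number of KKT points of index $i$ after a random orientation, then \eqref{own} gives $\E N_i=\pi_i$.

\section{Basic method}\label{s3}
Assumption~\ref{B} is in force throughout this section. Let $R\subseteq[m]$. An \emph{$R$-solution} is a basic point with $\mu_i,w_i\ge0$ for all $i\in R$. The basic method starts from a set $\alpha_0$ with $Q_{\alpha_0}$ nonsingular, and seeks an $R$-solution whose set $\alpha$ agrees with $\alpha_0$ outside $R$.

Number the indices so that $R=\{1,\dots,r\}$. Put $(\xi_i,\zeta_i)=(\mu_i,w_i)$ for $i\notin\alpha_0$ and $(\xi_i,\zeta_i)=(w_i,\mu_i)$ for $i\in\alpha_0$, so that the starting point has $\xi=0$. For $j\le r$ and $F\subseteq[j-1]$, define
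\begin{align*}
\ell(j,F)&=\{(\mu,w)\in\mathcal A:\ \zeta_i=0\ (i\in F),\ \ \xi_i=0\ (i\notin F\cup\{j\})\},\\
e(j,F)&=\{(\mu,w)\in\ell(j,F):\ \xi_i,\zeta_i\ge0\ (i<j),\ \ \xi_j\ge0\ge\zeta_j\}.
\end{align*}
By \eqref{dim}, $\ell(j,F)$ is empty or a line. On this line, $e(j,F)$ restricts the signs of $j+1$ coordinates. None of them vanishes identically, and at most one vanishes at any point. A nonempty $e(j,F)$ therefore has positive length, and we call it an \emph{edge}.

\begin{algorithm}\label{alg:path}
Basic method $\Path(R,\alpha_0)$:
\begin{enumerate}
\item[Step 0] Start at the basic point for $\alpha_0$.
\item[Step 1] If the current point is an $R$-solution, return it.
\item[Step 2] Take the edge at the current point that has not yet been used. If it is unbounded, STOP with failure. Otherwise move to its other endpoint and go to Step 1.
\end{enumerate}
\end{algorithm}

Each step is one pivot and costs $O(m^2)$ operations. Define
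\[
g(\alpha)=\#\{\text{negative eigenvalues of }Q_\alpha\}+\#\{\text{nonpositive eigenvalues of }Q_\alpha\}.
\]
By interlacing, each summand increases by $0$ or $1$ when an index is added to $\alpha$. The first two parts of the next lemma are essentially in~\cite{VdH,Todd}, and the third parallels a result of Eaves~\cite{Eaves}.

\begin{lemma}\label{lem:path}
\begin{enumerate}
\item Algorithm~\ref{alg:path} is well defined and finite.
\item Under a random orientation it uses at most $r(r+5)/4$ edges in expectation.
\item If $q$ is bounded below on $\R^m_+$, then $\Path([m],\emptyset)$ returns a KKT point.
\item Let $\alpha=(\alpha_0\triangle F)\setminus\{j\}$. Under a random orientation, $e(j,F)$ is an unbounded edge with probability at most $2^{1-j}$. This probability is zero if $g(\alpha\cup\{j\})=g(\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. An endpoint of an edge $e(j,F)$ has exactly $m$ zero coordinates. At this point let $l$ be the largest $i$ with $\xi_i\neq0$, or $0$ if there is none. Let $k$ be the smallest $i\le r$ with $\zeta_i<0$, or $r+1$ if there is none. Any edge $e(j',F')$ through the point has $l\le j'\le k$ and $\zeta_{j'}\le0$.

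If $\xi_i=\zeta_i=0$ for some $i<j$, then $l=k=j$, and the point lies on exactly the two edges $e(j,F)$ and $e(j,F\triangle\{i\})$. Otherwise the point is basic, $l<k$, and $\zeta_i>0$ for $l<i<k$. It then lies on one edge with $j'=l$ if $l\ge1$, on one edge with $j'=k$ if $k\le r$, and on no other. In all cases it is an endpoint of these edges. So all degrees are at most two, and a smaller degree occurs exactly at the starting point ($l=0$) and at $R$-solutions ($k=r+1$). This proves the claim.

2. In the unoriented coordinates, the $j+1$ restricted coordinates take at most $j+2$ zero-free sign vectors along $\ell(j,F)$. The set $e(j,F)$ is nonempty only if $(\sigma_1,\dots,\sigma_j,-\sigma_j)$ is one of them. The expected number of edges is thus at most $\sum_{j\le r}2^{j-1}(j+2)2^{-j}=r(r+5)/4$.

4. Only the sign vectors at the two ends of the line can give an unbounded edge, which proves the first claim. For the second, note that the line is defined by $w_i=0$ for $i\in\alpha$ and $\mu_i=0$ for $i\notin\alpha\cup\{j\}$. Let $(d,Qd)$ be a direction in which the edge is unbounded. One of $\mu_j,w_j$ is nondecreasing along it and the other is nonincreasing, so $d^TQd=d_j(Qd)_j\le0$.

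\noindent\textbf{Case 1:} $Q_\alpha$ is nonsingular. Then $d_j\ne0$, and the Schur complement of $Q_\alpha$ in $Q_{\alpha\cup\{j\}}$ equals $d^TQd/d_j^2\le0$. So $g$ increases.

\noindent\textbf{Case 2:} $Q_\alpha$ is singular. A kernel vector gives a direction of the line, so $d$ is such a vector and $d_j=0$. Moreover $(Qd)_j\neq0$, since otherwise the equations defining the line would be dependent, contrary to \eqref{dim}. Let $e_j$ be the $j$th unit vector. A suitable choice of $t$ makes $(e_j+td)^TQ(e_j+td)$ arbitrarily negative, while the $Q$-products of $e_j+td$ with vectors supported on $\alpha$ do not depend on $t$. So this vector enlarges a maximal negative definite subspace of $Q_\alpha$, and $g$ increases.

3. Suppose an unbounded edge exists. Now $\xi=\mu$, so $\mu\ge0$ on the edge, $d\ge0$ and $(Qd)_j\le0$. In Case 1, $q$ is concave along the edge and has slope $w_jd_j<0$ in its interior. In Case 2, $(Qd)_j<0$, so for large $t$ the vector $e_j+td\ge0$ has negative curvature. Either way $q$ is unbounded below.
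\end{proof}

The next lemma says that each nonglobal local minimizer is paid for by a KKT point of index one.

\begin{lemma}\label{lem:morse}
Let $\beta=1$ if $q$ is bounded below on $\R^m_+$, and $\beta=0$ otherwise. Then $N_0-\beta\le N_1$.
\end{lemma}
\begin{proof}
After scaling $q$ we may write $Q=I-EE^T$ with $E\in\R^{m\times m}$. Let
\[
\Psi(u)=\min_{\mu\ge0}\left\{\tfrac12\|u\|^2+\tfrac12\|\mu\|^2-(b+Eu)^T\mu\right\}=\tfrac12\|u\|^2-\tfrac12\|(b+Eu)_+\|^2 .
\]
Then $\inf\Psi=\inf_{\mu\ge0}q(\mu)-q(0)$, and $\nabla\Psi(u)=u-E^T(b+Eu)_+$ is Lipschitz. The critical points of $\Psi$ correspond to the KKT points through $u=E^T\mu$ and $b+Eu=\mu-w$. The vector $\mu-w$ has no zero entry. So near a critical point $\Psi$ is quadratic with Hessian $I-E_\alpha^TE_\alpha$, where $E_\alpha$ consists of the rows of $E$ in the support $\alpha$. Apart from the eigenvalue $1$, this Hessian has the spectrum of $Q_\alpha=I-E_\alpha E_\alpha^T$. The critical point is therefore nondegenerate, and its Morse index is the index of $\mu$.

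Next, $\Psi$ satisfies the Palais--Smale condition. Suppose $\nabla\Psi(u_k)\to0$. After passing to a subsequence, all $u_k$ lie in one closed polyhedron defined by the signs of $b+Eu$, on which $\nabla\Psi$ is affine. An affine image of a polyhedron is closed, so this polyhedron contains a critical point. The affine map is then invertible, and $u_k$ converges.

For such a function the Morse inequalities hold~\cite[Chapter 8]{MW}. In particular, if $a$ is smaller than all critical values and $\beta_i$ is the rank of $H_i(\R^m,\{\Psi\le a\})$, then $N_1-N_0\ge\beta_1-\beta_0$. The set $\{\Psi\le a\}$ is empty if $q$ is bounded below, because the infimum is then a critical value, and it is nonempty otherwise. Hence $\beta_0=\beta$.
\end{proof}

\begin{theorem}\label{thm:land}
Let Assumptions~\ref{A} and~\ref{B} hold, and orient the constraints at random.
\begin{enumerate}
\item $\pi_0-\pi_1\le\PP(v>-\infty)\le\PP(\text{a local minimax point exists})\le\pi_0$. In particular, $\PP(v=-\infty)\le2(1-\pi_0)$.
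\item The expected number of local minimax points that are not global is at most $\pi_1$.
\item With probability at least $1-3(1-\pi_0)$, the value is finite and there is exactly one KKT point, which gives the global minimax point. On this event it is returned by $\Path([m],\emptyset)$, and also by the dual algorithm of~\cite{RZ} under every rule for choosing the violated constraint.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $N_0-N_1\le\beta\le\min\{1,N_0\}$, and at most $N_0-\beta\le N_1$ local minimax points are not global. Taking expectations proves the first two parts.

A KKT point of positive index exists with probability at most $\sum_{i\ge1}\pi_i\le1-\pi_0$. So with probability at least $1-3(1-\pi_0)$ there is none and $v$ is finite. Then $N_0=1$ by Lemma~\ref{lem:morse}, and Lemma~\ref{lem:path}(3) applies.

It remains to check that the algorithm of~\cite{RZ} reaches a KKT point whenever $v$ is finite. We read it with $z=z(\mu)$ updated in every partial step, as in the proofs and examples there. From a basic point with $\mu\ge0$ and $Q_\alpha\succ0$, it chooses $j$ with $w_j<0$. It raises $\mu_j$ while keeping $w_i=0$ for $i\in\alpha$, drops any index whose multiplier reaches zero, and stops when $w_j=0$. Throughout, $dq/d\mu_j=w_j<0$.

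If this never stopped, $q$ would be unbounded below. When it stops, $w_j$ has positive slope. This slope is the Schur complement of $Q_\alpha$ in $Q_{\alpha\cup\{j\}}$, so the new matrix is positive definite. Since $q$ decreases, no basic point repeats. Finally, the algorithm ignores indices with $Q_{jj}\le0$. For such $j$, finiteness of $v$ forces $Q_{jj}=0$, $b_j\le0$ and $Q_{ji}\ge0$ for all $i$, so $w_j\ge0$ always.
\end{proof}

If $v$ is finite, so is the value of every subproblem. Hence the standing assumption of~\cite{RZ} can fail only when a nonglobal local minimax point exists, and this has probability at most $\min\{\pi_0,\pi_1\}$.

\section{Global dual algorithm}\label{s4}
Theorem~\ref{thm:land} settles the cases in which $\pi_0$ is close to $0$ or $1$. In between, a single path can return a nonglobal point with constant probability; see Section~\ref{s62}. We shall branch on a bounded number of constraints, chosen so that almost every branch falls into one of the two settled cases.

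Let $\alpha_p$ contain each index independently with probability $p$. For a set function $\Phi$, put
\[
\partial_i\Phi(\alpha)=\Phi(\alpha\cup\{i\})-\Phi(\alpha\setminus\{i\}),\qquad
\Inf^p_i(\Phi)=\PP(\partial_i\Phi(\alpha_p)\ne0),\qquad I^p(\Phi)=\sum_i\Inf_i^p(\Phi).
\]
We use three known facts; see~\cite[Chapters 8--10]{OD}.
\begin{enumerate}
\item[(F1)] (Margulis--Russo formula.) $\frac{d}{dp}\E\Phi(\alpha_p)=\sum_i\E\,\partial_i\Phi(\alpha_p)$. Hence $\int_0^1I^p(\Phi)\,dp\le1$ for monotone $\{0,1\}$-valued $\Phi$.
\item[(F2)] (Poincar\'e inequality.) $\operatorname{Var}\Phi(\alpha_p)\le\frac14\sum_i\E(\partial_i\Phi(\alpha_p))^2$.
\item[(F3)] (Friedgut's junta theorem~\cite{Friedgut}.) For $K\ge1$ and $0<\eta<1$ there is $\tau(K,\eta)=e^{-O(K/\eta)}$ with the following property. Let $p\in[\frac18,\frac78]$, let $\Phi$ be $\{0,1\}$-valued with $I^p(\Phi)\le K$, and let $J$ contain every $i$ with $\Inf_i^p(\Phi)\ge\tau$. Then $X=\E[\Phi(\alpha_p)\mid\alpha_p\cap J]$ satisfies $\E X(1-X)\le\eta$.
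\end{enumerate}

Let $\chi(\alpha)=\one\{Q_\alpha\succ0\}$. This function is nonincreasing and does not depend on the orientation. For a random half $\alpha$,
\[
\Inf_i^{1/2}(\chi)=2\,\E\big[\chi(\alpha)(\one\{i\notin\alpha\}-\one\{i\in\alpha\})\big].
\]
By Hoeffding's inequality, $O(\tau^{-2}\log(m/\eta))$ definiteness tests estimate all these influences to within $\tau/4$, with probability at least $1-\eta$.

\begin{algorithm}\label{alg:list}
$\List(K,\eta)$:
\begin{enumerate}
\item[Step 0] Put $\tau=\tau(K,\eta)$ and estimate the influences as above. Let $J$ consist of the $\min\{m,\lceil2K/\tau\rceil\}$ indices with the largest estimates, and let $R=[m]\setminus J$.
\item[Step 1] For each $T\subseteq J$ with $Q_T\succ0$, run $\Path(R,T)$.
\item[Step 2] Output those returned points that are KKT points of index $0$.
\end{enumerate}
\end{algorithm}

For $T\subseteq J$, let $X(T)=\E[\chi(\alpha)\mid\alpha\cap J=T]$, where $\alpha$ is a random half. Call $J$ \emph{good} if $\E X(1-X)\le\eta$ for uniformly random $T\subseteq J$.

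\begin{lemma}\label{lem:list}
Under Assumption~\ref{B} and a random orientation, Algorithm~\ref{alg:list} uses at most $C(K,\eta)m^4$ operations in expectation. If $I^{1/2}(\chi)\le K$, then with probability at least $1-4\eta$ the set $J$ is good and the output consists of all local minimizers of $q$ on $\R^m_+$.
\end{lemma}
\begin{proof}
The set $J$ is independent of the orientation and has bounded size, so the time bound follows from Lemma~\ref{lem:path}(2).

Suppose the estimates are accurate. An index of influence at least $\tau$ has estimate at least $3\tau/4$. Every index with such an estimate has influence at least $\tau/2$, so there are at most $2K/\tau$ of them. Thus $J$ contains all indices of influence at least $\tau$, and it is good by (F3). Fix a good $J$.

Call a set $\alpha$ with $Q_\alpha\succ0$ \emph{missed} if $\Path(R,\alpha\cap J)$ does not return its basic point under the orientation $\sigma(\alpha)$. By \eqref{own}, the expected number of local minimizers absent from the output is the fraction of all subsets of $[m]$ that are missed.

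Fix $T\subseteq J$ with $Q_T\succ0$; for the other $T$ we have $X(T)=0$. Set $\mu_i=0$ on $J\setminus T$, and minimize $q$ over the variables in $T$ without sign constraints. This leaves a quadratic function of the variables in $R$, whose Hessian is a Schur complement of $Q_T$. The reduced problem has three properties.
\begin{itemize}
\item It satisfies Assumption~\ref{B}, since its points lift to points of $\mathcal A$ with $|J|$ more zeros.
\item It is affected only by the signs $\sigma_i$ with $i\in R$, and its value of $\pi_0$ is $X(T)$.
\item $\Path(R,T)$ is the basic method for this problem, started from the empty set.
\end{itemize}
By Theorem~\ref{thm:land}(3), for at least a fraction $1-3(1-X(T))$ of the orientations of $R$, the path returns the basic point of some $\alpha$ with $\alpha\cap J=T$ and $Q_\alpha\succ0$. The orientation then agrees with $\sigma(\alpha)$ on $R$. So different orientations of $R$ return different sets, and none of these sets is missed.

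Among the sets with $\alpha\cap J=T$, the missed fraction is therefore at most
\[
\min\{X(T),\,2(1-X(T))\}\le3X(T)(1-X(T)).
\]
Averaging over $T$ gives at most $3\eta$. Adding the failure probability $\eta$ of the estimates completes the proof.
\end{proof}

If $v$ is finite, the best point of a complete list is a global solution. It remains to decide whether $v$ is finite. For this we use \emph{slices}. Given $R'\subset[m]$ and $j\notin R'$, the slice $(R',j)$ is the problem of minimizing $q$ over $\mu_i\ge0$ $(i\in R')$, with $\mu_j=t$ and all other coordinates zero, for a sufficiently large $t$.

A slice satisfies Assumption~\ref{B}. Indeed, a violating point would lift to a point of $\mathcal A$ with $m$ zeros and $\mu_j=t$, and by \eqref{dim} only finitely many points of $\mathcal A$ have $m$ zeros. No numerical value of $t$ is needed. The right-hand sides of all tableaux are affine in $t$ and can be compared lexicographically. Each local minimizer of the slice is thus obtained as an affine function $\mu(t)$, nonnegative for large $t$.

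\begin{algorithm}\label{alg:global}
Global dual algorithm with parameters $K$ and $\eta$:
\begin{enumerate}
\item[Step 0] Run $\List(K,\eta)$. Let $L$ be its output, and let $J=\{j_1,\dots,j_k\}$ and $R$ be its index sets. If $L=\emptyset$, STOP and report $v=-\infty$.
\item[Step 1] For $l=1,\dots,k$, put $R_l=R\cup\{j_1,\dots,j_{l-1}\}$ and run $\List(2^kK,\eta/k)$ on the slice $(R_l,j_l)$. If $q(\mu(t))\to-\infty$ as $t\to\infty$ for some output $\mu(t)$, STOP and report $L$ and $v=-\infty$.
\item[Step 2] Report $L$ and $v=\min_{\mu\in L}q(\mu)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:global}
Under Assumptions~\ref{A}--\ref{C} and a random orientation, Algorithm~\ref{alg:global} uses at most $C(K,\eta)m^4$ operations in expectation. If $I^{1/2}(\chi)\le K$, then with probability at least $1-8\eta-\sqrt{2\eta}$ the list $L$ is complete and the reported value is correct.
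\end{lemma}
\begin{proof}
Given $J$ and $\sigma_{j_l}$, the slice $(R_l,j_l)$ is a fixed problem with a random orientation. Since $k$ is bounded in terms of $K$ and $\eta$, the time bound follows from Lemma~\ref{lem:list}.

The definiteness indicator of a slice is $\chi$ restricted to the sets that avoid at most $k$ given indices. Its total influence is therefore at most $2^kK$. By Lemma~\ref{lem:list}, outside an event of probability at most $8\eta$, the set $J$ is good and all lists are complete.

For a good $J$, monotonicity gives $X(T)\le X(\emptyset)$, so
\[
\pi_0\,(1-X(\emptyset))\le\E X(1-X)\le\eta .
\]
Apply Theorem~\ref{thm:land}(1) to the full problem and to the subproblem on $R$. The probability that a local minimizer exists while $q$ is unbounded below on $\R^R_+$ is at most
\[
\min\{\pi_0,\,2(1-X(\emptyset))\}\le\sqrt{2\eta}.
\]
Exclude this event too.

A report of $v=-\infty$ is now correct, by Lemma~\ref{lem:dual} in Step 0 and by the exhibited ray in Step 1. If $v$ is finite, Step 2 reports it correctly.

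Suppose that $v=-\infty$ and $L\neq\emptyset$. Then $q$ is bounded below on $\R^R_+$. Choose $l$ such that $q$ is bounded below on $\R_+^{R_l}$ but not on $\R_+^{R_l\cup\{j_l\}}$. The matrix $Q_{R_l}$ is copositive. It is even strictly copositive, because the support of a nonzero $d\ge0$ with $d^TQ_{R_l}d=0$ would index a singular positive semidefinite submatrix.

Consequently the minimum of $q$ with $\mu_{j_l}=t$ is attained for every $t\ge0$, and is bounded below on bounded ranges of $t$. For large $t$ it is the least of the finitely many polynomials $q(\mu(t))$ in the list of the slice. One of them must tend to $-\infty$, and Step 1 detects this.
\end{proof}

\begin{theorem}\label{thm:main}
For all $\varepsilon,\delta\in(0,\frac12]$ there is a constant $C(\varepsilon,\delta)$ with the following property. Take any instance of Problem~\eqref{P} satisfying Assumptions~\ref{A}--\ref{C}, and apply an $\varepsilon$-thinning and a random orientation. Then Algorithm~\ref{alg:global}, with $K=4/(\varepsilon\delta)$ and $\eta=\delta^2/100$, uses at most $C(\varepsilon,\delta)m^4$ arithmetic operations in expectation. With probability at least $1-\delta$, it finds all local minimax points and the exact value $v\in[-\infty,\infty)$ of the resulting instance, and hence a global minimax point whenever $v$ is finite.
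\end{theorem}
\begin{proof}
Let $M$ be the set of retained constraints, and let $\chi_M$ be the restriction of $\chi$ to subsets of $M$. Given $\rho$, a random half of $M$ has the law of $\alpha_{\rho/2}$. Hence, by (F1),
\[
\E\,I^{1/2}(\chi_M)=\frac1\varepsilon\int_{1-\varepsilon}^1\rho\,I^{\rho/2}(\chi)\,d\rho\le\frac2\varepsilon .
\]
So $I^{1/2}(\chi_M)>K$ with probability at most $\delta/2$. Now apply Lemma~\ref{lem:global} conditionally on $M$, noting that $8\eta+\sqrt{2\eta}\le\delta/2$, and then Lemma~\ref{lem:dual}.
\end{proof}

For rational data, the entries of all tableaux are ratios of subdeterminants of the input, so the expected bit complexity is polynomial as well. The proof gives for $C(\varepsilon,\delta)$ a tower of four exponentials in a polynomial of $1/(\varepsilon\delta)$. Two exponentials suffice if $v$ is known to be finite, since Step 1 can then be skipped.

\section{Problems without definiteness assumptions}\label{s5}
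We now keep only Assumption~\ref{B} and the nonsingularity of $G$. Let $\mu$ be a KKT point with support $\alpha$, and let $A_\alpha,B_\alpha,D_\alpha$ consist of the rows in $\alpha$. We call $z(\mu)$ a \emph{regular} local minimax point if it satisfies the second-order sufficient conditions of~\cite{DZ}: $B_\alpha$ has full row rank, $G_{22}$ is negative definite on $\ker B_\alpha$, and
\[
\Gamma_\alpha=G_{11}-\begin{bmatrix}G_{12}&A_\alpha^T\end{bmatrix}
\begin{bmatrix}G_{22}&B_\alpha^T\\B_\alpha&0\end{bmatrix}^{-1}
\begin{bmatrix}G_{12}^T\\A_\alpha\end{bmatrix}\succ0 .
\]
All such points have the same index. Indeed, the inverted block has exactly $n_y$ negative eigenvalues. So does $\left[\begin{smallmatrix}G&D_\alpha^T\\D_\alpha&0\end{smallmatrix}\right]$, in which $\Gamma_\alpha$ is the Schur complement of that block. The Schur complement of $G$ in the same matrix is $Q_\alpha$, so the index equals
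\[
i_0=n_y-\#\{\text{negative eigenvalues of }G\}.
\]

For $i_0>0$, boundedness no longer prevents the path from failing. We shall instead start from a random set and use Lemma~\ref{lem:path}(4). This needs more than (F3): after branching, the remaining \emph{influence} of $g$ must be small, not just the remaining variance. For $T\subseteq J\subseteq[m]$, put
\[
I^p_J(T)=\sum_{i\notin J}\PP\big(\partial_ig(\alpha_p)\ne0\mid\alpha_p\cap J=T\big).
\]

\begin{lemma}\label{lem:struct}
For every $\gamma>0$ there is $C(\gamma)$ with the following property. Let $g$ be any integer-valued function on the subsets of $[m]$ with $0\le\partial_ig\le2$, and let $g_0$ be an integer. Then there are sets $J_p$ of size at most $C(\gamma)$, piecewise constant in $p$, such that
\[
\int_{1/4}^{1/2}\E\Big[\one\{g(\alpha_p)=g_0\}\,\min\big\{1,\,I^p_{J_p}(\alpha_p\cap J_p)\big\}\Big]\,dp\le\gamma .
\]
\end{lemma}
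\begin{proof}
Couple the sets by $\alpha_p=\{i:U_i\le p\}$, with $U_i$ independent and uniform in $[0,1]$. Put $g_+=(g-g_0)_+$ and $g_-=(g_0-g)_+$. Divide $[\frac14,\frac12]$ into intervals $[a,a+\Delta]$ with $\Delta\le\min\{\frac1{16},\frac\gamma7\}$, and let $\eta=\Delta^3$.

\noindent\textbf{Choice of $J$.} Fix one interval. By (F1) there are $p_+\in[a+2\Delta,a+3\Delta]$ and $p_-\in[a-2\Delta,a-\Delta]$ with $I^{p_\pm}(\one\{g_\pm>0\})\le1/\Delta$. By (F3) there is a set $J$, of size bounded in terms of $\Delta$, for which both variables
\[
X_\pm=\PP\big(g_\pm(\alpha_{p_\pm})>0\mid\alpha_{p_\pm}\cap J\big)
\]
satisfy $\E X_\pm(1-X_\pm)\le\eta^2$. We take $J_p=J$ on this interval. The events $\mathcal E_\pm=\{X_\pm\le\eta\}$ depend only on $(U_i)_{i\in J}$.

\noindent\textbf{Outside $\mathcal E_+\cap\mathcal E_-$.} We have
\[
\PP\big(g_\pm(\alpha_{p_\pm})=0,\ X_\pm>\eta\big)=\E\big[(1-X_\pm)\one\{X_\pm>\eta\}\big]\le\eta .
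\]
So for $p\in[a,a+\Delta]$, the probability that $g(\alpha_p)=g_0$ while $\mathcal E_+\cap\mathcal E_-$ fails is at most
\[
2\eta+\PP\big(g_+(\alpha_a)=0<g_+(\alpha_{a+3\Delta})\big)+\PP\big(g_-(\alpha_{a+\Delta})=0<g_-(\alpha_{a-2\Delta})\big).
\]
Since $g(\alpha_p)$ is monotone in $p$, each of the last two terms sums to at most $3$ over all intervals. This part of the integral is therefore at most $\eta/2+6\Delta$.

\noindent\textbf{On $\mathcal E_+\cap\mathcal E_-$.} Condition on a value $T'$ of $\alpha_{p_+}\cap J$ for which $\mathcal E_+$ holds. Let $Z_p=g_+(T'\cup(\alpha_p\setminus J))$ and $H(p)=\E Z_p$. For $p\le p_+$ we have $\PP(Z_p>0)\le\eta$, so $H(p)^2\le\eta\,\E Z_p^2$ by the Cauchy--Schwarz inequality. Together with (F2), the bound $(\partial_ig_+)^2\le2\,\partial_ig_+$ and (F1), this gives
\[
\frac{H(p)^2}{2\eta}\le\operatorname{Var}Z_p\le\frac12H'(p).
\]
If $H(a+\Delta)>0$, then $(-1/H)'\ge1/\eta$ on $[a+\Delta,p_+]$, an interval of length at least $\Delta$. Hence $H(a+\Delta)\le\eta/\Delta$ in all cases. Since $\alpha_{a+\Delta}\cap J\subseteq T'$, we obtain $\E[\one_{\mathcal E_+}g_+(\alpha_{a+\Delta})]\le\eta/\Delta$.

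When $p$ passes $U_i$, the quantity $g_+(\alpha_p)$ jumps by $\partial_ig_+(\alpha_p)$. For $i\notin J$ and fixed $p$, neither $\partial_ig_+(\alpha_p)$ nor $\mathcal E_+$ depends on $U_i$. All jumps are nonnegative, so
\[
\int_a^{a+\Delta}\E\Big[\one_{\mathcal E_+}\sum_{i\notin J}\partial_ig_+(\alpha_p)\Big]dp\le\E\big[\one_{\mathcal E_+}g_+(\alpha_{a+\Delta})\big]\le\frac\eta\Delta .
\]
The same argument with $p$ decreasing gives the same bound for $\mathcal E_-$ and $|\partial_ig_-|$.

Now $\one\{\partial_ig\neq0\}\le\partial_ig_++|\partial_ig_-|$. Conditioning on $(U_i)_{i\in J}$ therefore yields
\[
\int_a^{a+\Delta}\E\big[\one_{\mathcal E_+\cap\mathcal E_-}\,I_J^p(\alpha_p\cap J)\big]\,dp\le\frac{2\eta}\Delta .
\]
There are $1/(4\Delta)$ intervals, so the whole integral is at most $\eta/2+6\Delta+\eta/(2\Delta^2)\le7\Delta\le\gamma$.
\end{proof}

\begin{theorem}\label{thm:general}
For all $\varepsilon,\delta\in(0,\frac12]$ there are a constant $C$ and a randomized algorithm with the following property. Take any instance of Problem~\eqref{P} with $G$ nonsingular that satisfies Assumption~\ref{B}, and apply an $\varepsilon$-thinning and a random orientation. The algorithm uses $O(m^{C+4})$ arithmetic operations in expectation, and with probability at least $1-\delta$ it lists all regular local minimax points of the resulting instance.
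\end{theorem}
\begin{proof}
Let $C=C(\gamma)$ with $\gamma=\varepsilon\delta^2/8$, and let $M$ be the set of retained constraints. The algorithm considers every $J'\subseteq M$ with $|J'|\le C$ and every $T\subseteq J'$. It puts $R=M\setminus J'$ and lets $\alpha_0$ be the union of $T$ and a random half of $R$. If $Q_{\alpha_0}$ is nonsingular, it runs $\Path(R,\alpha_0)$. It outputs the returned points that give regular local minimax points. The time bound follows from Lemma~\ref{lem:path}(2).

We bound the expected number of KKT points of index $i_0$ that are never returned. Put $p=\rho/2$, and take $J=J_p$ from Lemma~\ref{lem:struct} with $g_0=2i_0$. Fix $M$, and consider only the runs with $J'=J\cap M$. For $T\subseteq J'$, with $\alpha_0$ as above, let
\[
X=\PP(Q_{\alpha_0}\text{ is nonsingular with $i_0$ negative eigenvalues}),\qquad
W=\sum_{j\in R}\PP(\partial_jg(\alpha_0)\ne0).
\]
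For fixed $F\subseteq R$, the set $\alpha_0\triangle F$ has the same law as $\alpha_0$. So by Lemma~\ref{lem:path}(4) the expected number of unbounded edges is at most $W$. The run for $T$ therefore returns an $R$-solution with probability at least $X-W$.

The basic point for a set $\alpha$ can be returned only when the orientation agrees with $\sigma(\alpha)$ on $R$. Let $\theta(\alpha)$ be the probability that it is returned under $\sigma(\alpha)$, with $\theta(\alpha)=0$ if $Q_\alpha$ is singular. The run does not depend on the signs outside $R$. Its success probability is therefore the average of $\theta(\alpha)$ over the sets $\alpha\subseteq M$ with $\alpha\cap J=T$. It follows that the average of
\[
(1-\theta(\alpha))\,\one\{Q_\alpha\text{ is nonsingular with $i_0$ negative eigenvalues}\}
\]
over these sets is at most $\min\{X,\,1-X+W\}$.

The indicator in this display can change under the addition of an index only if $g$ changes. So (F2) gives $X(1-X)\le W/4$. Considering $X\le\frac12$ and $X\ge\frac12$ separately, we get $\min\{X,1-X+W\}\le2\min\{X,W\}$. By \eqref{own}, the expected number of missing points is at most $2\,\E\min\{X,W\}$, where $T$ is a random half of $J\cap M$.

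Given $p$, the set $T$ has the law of $\alpha_p\cap J$ and is independent of $M\setminus J$. Averaged over $M\setminus J$, the variable $X$ is at most $\bar X=\PP(g(\alpha_p)=g_0\mid\alpha_p\cap J=T)$, and $W$ is at most $I_J^p(T)$. The minimum is a concave function, and $\min\{\bar X,I\}\le(\bar X\min\{1,I\})^{1/2}$ for $I\ge0$. Since $p$ has density at most $2/\varepsilon$ on $[\frac14,\frac12]$, Jensen's inequality and Lemma~\ref{lem:struct} bound the expected number of missing points by
\[
2\Big(\E\big[\bar X\min\{1,I_J^p(T)\}\big]\Big)^{1/2}\le2\sqrt{2\gamma/\varepsilon}=\delta .\qedhere
\]
\end{proof}

For $n_x=0$, Problem~\eqref{P} is the maximization over a polyhedron of an arbitrary quadratic function with nonsingular Hessian. Under Assumption~\ref{B}, every local maximizer is regular: the nonsingularity of $Q_\alpha$ makes the active normals independent and the reduced Hessian nonsingular. So Theorem~\ref{thm:general} lists all local maximizers. If the supremum is finite, the best of them is a global maximizer.

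\section{Examples}\label{s6}
This section applies Theorem~\ref{thm:land}, so no thinning is involved.

\subsection{Randomly generated problems}
\begin{corollary}\label{cor:gauss}
Let $G=\operatorname{diag}(I_{n_x},-I_{n_y})$, let $c$ be arbitrary, and let $D$ and $h$ have independent standard Gaussian entries. Suppose that $n=n_x+n_y\to\infty$, $n_x/n\to a\in(0,\frac12)$ and $m/n\to\kappa>0$. Put $\kappa^*=(\sqrt{1-a}-\sqrt a)^2$. The following statements hold with probability tending to one.
\begin{enumerate}
\item The condition $DG^{-1}D^T\preceq0$ holds if $\kappa<\kappa^*/2$ and fails if $\kappa>\kappa^*/2$.
\item If $\kappa<\kappa^*$, there is exactly one local minimax point. It is global, and the algorithm of~\cite{RZ} finds it under every selection rule.
\item If $\kappa>\kappa^*$, there is no local minimax point, and $v=-\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $Q_\alpha=B_\alpha B_\alpha^T-A_\alpha A_\alpha^T$. Suppose $|\alpha|/n\to t\in(0,1-a)$. The largest eigenvalue of $(D_\alpha D_\alpha^T)^{-1}A_\alpha A_\alpha^T$ converges in probability to $\sin^2(\arcsin\sqrt t+\arcsin\sqrt a)$; see~\cite{Johnstone}. The matrix $Q_\alpha$ is positive definite if this eigenvalue is below $\frac12$, and has a negative eigenvalue if it is above $\frac12$. The limit crosses $\frac12$ at $t=\kappa^*/2$, and larger sets are covered by monotonicity. This proves the first statement.

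A random half has $(\kappa/2+o(1))n$ elements with probability tending to one. So $\E\pi_0\to1$ for $\kappa<\kappa^*$, and $\E\pi_0\to0$ for $\kappa>\kappa^*$. The law of $(D,h)$ is invariant under orientation, and Theorem~\ref{thm:land} gives the other two statements.
\end{proof}

The method of~\cite{RZ} thus tolerates twice as many constraints as its checkable condition allows, and it works up to the threshold at which solutions cease to exist.

Theorem~\ref{thm:land} also yields an inequality for arbitrary matrices. Let $\lambda_+(Q)=\min\{d^TQd:d\ge0,\ \|d\|=1\}$, and let the empty matrix have $\lambda_{\min}=+\infty$.

\begin{corollary}\label{cor:refl}
For every symmetric $Q$ and every $t\in\R$, with $\sigma$ uniform and $\alpha$ a random half,
\[
\PP(\lambda_{\min}(Q_\alpha)\le t)\ \le\ \PP(\lambda_+(\Sigma Q\Sigma)\le t)\ \le\ 2\,\PP(\lambda_{\min}(Q_\alpha)\le t).
\]
\end{corollary}
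\begin{proof}
Apply Theorem~\ref{thm:land}(1) to $Q-t'I$, with any $b$ satisfying Assumption~\ref{B}. The value is finite if $\lambda_+(\Sigma Q\Sigma)>t'$, and it is $-\infty$ if $\lambda_+(\Sigma Q\Sigma)<t'$. Take $t'=t$ for the left inequality, and let $t'\downarrow t$ for the right one.
\end{proof}

For Gaussian Wigner matrices, halving the order divides the spectral edge by $\sqrt2$. This recovers the constant $\sqrt2$ found by Montanari and Richard~\cite{MR} for nonnegative principal component analysis.

The Type 1 test problems of~\cite{RZ} have a planted solution, and the normals of their inactive constraints are independent and symmetrically distributed. The next result applies to them.

\begin{corollary}
Under Assumption~\ref{A}, let $\mu^*$ be a KKT point with support $\alpha^*$ and $Q_{\alpha^*}\succ0$, and let $z^*=z(\mu^*)$. Reverse each normal $D_i$ with $i\notin\alpha^*$ independently with probability $\frac12$, adjusting $h_i$ so that $s_i(z^*)$ is unchanged. Then $\mu^*$ is the only KKT point and $v=f(z^*)$, with probability at least $1-2\,\PP(Q_{\alpha^*\cup\alpha}\not\succ0)$, where $\alpha$ is a random half.
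\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:refl} with $t=0$ to the Schur complement of $Q_{\alpha^*}$. With the stated probability, the new matrix $Q$ satisfies $d^TQd>0$ for every $d\ne0$ that is nonnegative outside $\alpha^*$. Let $\mu\ge0$ and $d=\mu-\mu^*\ne0$. Then $q(\mu)-q(\mu^*)=\mu^Tw^*+\frac12d^TQd>0$. Moreover, $\mu$ is not a KKT point, since that would give $d^TQd=-\mu^Tw^*-(\mu^*)^Tw\le0$.
\end{proof}

\subsection{An illustrative example}\label{s62}
Let $Q=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$, $b=(2,3)$ and $q(0)=0$, so that $\pi_0=\frac34$ and $\pi_1=\frac14$.
\begin{center}
\begin{tabular}{cccc}
\hline
$\sigma$ & KKT points of index 0 & KKT points of index 1 & $v$\\
\hline
$(+,+)$ & $(2,0),\ (0,3)$ & $(4/3,1/3)$ & $-9/2$\\
$(-,-)$ & $(0,0)$ & none & $0$\\
$(+,-)$ and $(-,+)$ & none & none & $-\infty$\\
\hline
\end{tabular}
\end{center}
The value is finite with probability $\frac12=\pi_0-\pi_1$. The expected number of nonglobal local minimax points is $\frac14=\pi_1$. There is a unique KKT point with probability $\frac14=1-3(1-\pi_0)$. So these three bounds in Theorem~\ref{thm:land} are attained simultaneously. For $\sigma=(+,+)$, the basic method returns the nonglobal point $(2,0)$, which shows why a single path is not enough.

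\section{Conclusion}\label{s7}
With randomly oriented and slightly thinned constraints, minimax quadratic programs can be solved globally in expected polynomial time, with any fixed error probability and for arbitrary coefficients in general position. Without definiteness assumptions, all regular local minimax points can still be listed in polynomial time.

Two questions remain open. The first is whether thinning can be dropped. Lemma~\ref{lem:global} does without it whenever $\chi$ has bounded total influence, and Theorem~\ref{thm:land} whenever $\pi_0$ is close to $0$ or $1$. Under Assumption~\ref{A}, the remaining case is that of a sharp definiteness threshold located at density one half. The second question is whether the running time can be made polynomial in $1/\varepsilon$ and $1/\delta$.

\end{document}
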